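# Overlapping Gating Pulses Free Graded Memory from Synaptic Tuning in Mean-Field Synfire-Gated Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural circuits carry and hold graded quantities even though their synapses are imprecise. In a synfire-gated synfire chain (SGSC), gating pulses transfer a graded amplitude exactly, but only at one value of the synaptic coupling. Wang, Sornborger and Tao proposed that overlapping the pulses relaxes this requirement. Here, we determine how far it can be relaxed in their noise-free mean-field model, where threshold-linear populations share one time constant, when errors affect the existing synapses. Along an excitatory chain, overlap leaves the sensitivity to coupling unchanged. In periodically gated loops, it is decisive. Without overlap, or without inhibition, the weights that support a continuum of states locked to the gating have measure zero. With both, we construct, for any prescribed factor Γ, a six-population circuit that holds an amplitude indefinitely when each weight is independently wrong by up to that factor. This circuit needs one relation between the pulse timing and the time constant, and we show that one relation is unavoidable without a reference input. When the gating chain also supplies a fixed reference current, seven populations gated in epochs of equal length have an exact, attracting graded memory on an open set of weights, time constants and pulse lengths.

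## Introduction

Persistent activity in prefrontal cortex varies continuously with a remembered stimulus (Romo et al., 1999). The classical account of such activity is the line attractor, in which recurrent excitation exactly cancels the leak (Seung, 1996). Almost any error in the weights spoils the cancellation, and the stored value drifts.

Many remedies have been proposed. Bistable units (Koulakov et al., 2002) and phase locking to an oscillation (Champion et al., 2023) give robust storage of discrete levels. Derivative feedback slows the drift (Lim and Goldman, 2013), and a perturbed continuous attractor leaves a slow manifold (Ságodi et al., 2024). Adaptive gain can hold a network at the edge of stability, but it also fixes the amplitude of the marginal mode (McClain et al., 2026). Exactly neutral directions arise without tuning in the phases of free-running oscillators (Park et al., 2023), and in networks whose gates switch off the leak itself (Can and Krishnamurthy, 2021).

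In pulse-gated circuits the leak is always present, and gates control only when a population may fire. Sornborger et al. (2015) showed that such circuits can transfer and recirculate an amplitude exactly at a special coupling, $S_{exact}$. Wang et al. (2016) extended the solution to overlapping pulses. They found that $S_{exact}$ varies little with the overlap once the overlap is large, and inferred tolerance to errors in timing and coupling. Xiao et al. (2017) later traced approximate graded transfer in integrate-and-fire populations to a nearby cusp. None of these pulse-gated mechanisms is exact on an open set of weights.

Here, we show that overlap, combined with inhibition, gives exactness on an open set of weights in the mean-field model. A current can then cross threshold during its own pulse, at a time that depends on the weights, and this dependence can cancel the weights from the result. We first bound what any gating can do along a chain. We then prove two lower bounds on the tuning needed for memory, and construct circuits that attain or escape them.

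## Results

We use the mean-field model of Wang et al. (2016), with an optional reference input:

$$\tau \frac{dI_j}{dt}=-I_j+\sum_i W_{ji}\,p_i(t)\,[I_i]^+ +\beta_j\,p_0(t). \tag{1}$$

Population $i$ is *open* when its gate $p_i(t)\in\{0,1\}$ equals 1. Gates switch finitely often in bounded time. The *reference*, $\beta_jp_0(t)$, represents a stereotyped volley from the gating chain and carries no graded information.

A wiring diagram specifies which $W_{ji}$ and $\beta_j$ may be non-zero. We call these entries the *weights*. Pulses *overlap* if some population is open at the same time as another population, or the reference, that projects to it.

We begin with transfer.

**Theorem 1.** *Suppose that there is no reference, and that the circuit starts at rest apart from a current $x>0$ in an input population.*

*(a) Let the output population lie at distance $L$ from the input in the wiring diagram, with directions ignored. Under any gating, changing each weight by a factor of at most $\Gamma$ can multiply the output by $\Gamma^{L}$ or by $\Gamma^{-L}$. For the chain of Wang et al., these are the extreme factors at every overlap.*

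*(b) There is a chain with one excitatory and one inhibitory population per layer, and all weights proportional to $S$, that transfers $x$ exactly with pulses of length $T$ for every $S\ge \pi\tau/(2T)$.*

Thus an error common to all synapses can be removed, but independent errors accumulate with distance. Part (a) places no restriction on an amplitude that returns to the population it started from, so we turn to memory.

Let the gates repeat with cycle length $T_c$, and put $q=e^{-T_c/\tau}$. A *graded memory* is an uncountable family of periodic solutions whose periods are multiples of $T_c$. It is *attracting* if it is a smooth arc of non-zero solutions, and every solution starting near a member converges exponentially to a member.

**Theorem 2.** *Fix a wiring diagram, a periodic gating schedule and $\tau$.*

*(a) If the pulses do not overlap, the weights that support a graded memory have Lebesgue measure zero. Under any schedule, the non-negative weights that support one have measure zero.*

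*(b) Without a reference, an attracting graded memory is destroyed when $\tau$ and all weights are multiplied by any common positive factor other than 1. Every solution starting near it then tends to zero or is unbounded.*

Our two circuits share a core of three excitatory populations, $D,V,A$, and two inhibitory populations, $B,N$:

$$D\to V\to A\to N\dashv D,\qquad A\to B\dashv A .$$

The core performs two operations. When $N$ and $D$ are open together, $N$ drives $D$ through threshold, and the output of $D$ is inversely proportional to the current in $N$. We call this *division*. When $A$ and $B$ are open together with an excitatory source, they complete half an oscillation, after which $A$ falls silent. The inhibition then exceeds the excitation by exactly its former deficit, apart from the leak. We call this *reflection*.

The *clamp circuit* adds one excitatory population, with $A\to P\to D$. It has eight weights and no reference. The *reciprocal circuit* instead adds two excitatory populations, $C_1\to A$ and $C_2\to A$, and a reference that excites $D$, $C_1$ and $C_2$. It has eleven weights. Both obey Dale's law. The open populations in successive epochs of a cycle are as follows.

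| Epoch | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Clamp | $A,B,V$ | $P,N$ | $N,D$ | $P$ | | |
| Reciprocal | reference | $N,D$ | $A,B,C_1$ | $N$ | $A,B,C_1,C_2$ | $A,B,C_2,V$ |

Every epoch has length $T$, except the second epoch of the clamp circuit, which has length $qT$.

**Theorem 3.** *Let $\Gamma>1$ and $0<\varepsilon\le1$. Run the clamp circuit with $T_c=\tau\,(6+28\log\Gamma+\log(1/\varepsilon))$ and $T=T_c/(3+q)$. There are nominal weights such that the following holds whenever each weight is within a factor $\Gamma$ of its nominal value.*

*The circuit has an attracting graded memory $\{x\,\mathbf I^*(t):x>0\}$ of period $2T_c$. Started at rest apart from $I_V(0)=x>0$, it converges to $x\,\mathbf I^*(t)$, and*

$$x\le I_V(2nT_c)\le(1+\varepsilon)\,x\qquad\text{for all } n\ge0 .$$

Writing, gating and reading therefore require no knowledge of the actual weights.

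The mechanism is a period doubling. In the steady state, the amplitudes $Y,Y'$ of successive cycles satisfy $YY'=\gamma\,((Y+Y')/2)^2$, where $\gamma<1$ collects the weights. The solutions are the multiples of $1\pm\sqrt{1-\gamma}$. A synaptic error changes the depth of the alternation and leaves the gain over two cycles equal to one.

The short epoch of the clamp circuit must be matched to $\tau$. This is a single constraint on the weights and $\tau$ jointly, the fewest that Theorem 2(b) allows. A reference removes it.

**Theorem 4.** *For every $\Gamma>1$ there are nominal weights and a number $h_0=O(1+\log\Gamma)$ with the following property. The reciprocal circuit has an attracting graded memory whenever each weight is within a factor $\Gamma$ of its nominal value and $h_0\le T/\tau\le2h_0$.*

*The stored amplitude is the current in $B$ at the start of every second cycle, and ranges over an open interval that depends on the parameters. Let $x,x_0$ lie in this interval. If the current in $V$ is reset after epoch 2 so that the next amplitude is $x$ rather than $x_0$, the circuit settles on an amplitude $x_\infty$ with*

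$$|x/x_\infty-1|\le q^2\,|x/x_0-1| .$$

On the memory, one cycle applies the map $x\mapsto K/x$. The weights, the time constant and the pulse length all enter through $K$, and the map is its own inverse for every $K$.

The same conclusions hold at gamma-band time scales. Appendix 3 gives an example with 5 ms epochs and nominal $\tau=5$ ms, in which $\tau$ and all eleven weights may independently be wrong by a factor of 1.1.

## Discussion

The results give the tuning needed for an attracting graded memory in (1). Without overlap, or without inhibition, the weights must be tuned. With both, but no reference, one constraint is necessary and sufficient, and it need not involve the weights. With a reference, none is necessary. This supports the view of Wang et al. that overlap is a source of robustness, although the mechanism differs from the one they proposed. The flatness of $S_{exact}$ protects their chain against errors in pulse length, while its gain remains $(S/S_{exact})^L$.

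Several ingredients have precedents. Reflection is the principle of resonant charging through a diode (Glasoe and Lebacqz, 1948). Using the same imprecise component twice, so that its error cancels, underlies ratio-independent switched-capacitor circuits (Li et al., 1984) and composite pulses in magnetic resonance (Levitt, 1986). Theorem 1(a) applies the familiar rescaling symmetry of rectified networks (Neyshabur et al., 2015).

Exactness still rests on the structure of the model: a shared time constant, linear responses above threshold, gates that bring populations exactly to threshold, and the stated ratios of epoch lengths. Differences in neuronal gain are covered, since they can be absorbed into the weights. New synapses outside the wiring diagram are not covered. Large tolerances also require widely differing nominal weights in our constructions. We have not analyzed noise or simulated spiking versions. Whether an exact memory can survive perturbation of every entry of $W$ remains open.

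## Materials and Methods

### The Mean-Field Model

Wang et al. write the firing rate as $[I+g_0p-g_0]^+$, which equals $p[I]^+$ while $I\le g_0$. Our solutions are bounded and scale with the input or the reference, so this restriction can always be met.

Unless $\tau$ is displayed, time is measured in units of $\tau$, and $h=T/\tau$. The substitution $u_j=e^tI_j$ removes the leak:

$$\dot u_j=\sum_iW_{ji}\,p_i\,[u_i]^+ +\beta_j\,p_0\,e^t .$$

### Transfer along Chains

*Proof of Theorem 1.* (a) Let $\ell_j$ be the distance of population $j$ from the input. Replace $W_{ji}$ by $\Gamma^{\pm(\ell_j-\ell_i)}W_{ji}$. Each weight changes by a factor of at most $\Gamma$, and $\Gamma^{\pm\ell_j}I_j$ solves the new equations with the same initial condition. In the excitatory chain all currents are non-negative. Each layer is therefore linear, and the output is proportional to the product of the $L$ couplings.

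(b) Give layer $j$ the synapses $E_j\to H_j$ and $H_j\dashv E_j$, of magnitude $S$, and $E_j\to E_{j+1}$, of magnitude $Se^h$. Open $E_j$ and $H_j$ during $[jh,(j+1)h]$.

Suppose $(u_{E_j},u_{H_j})=(u_0,0)$ when the gates open. A time $s$ later, this pair equals $u_0(\cos Ss,\sin Ss)$, until $s=\pi/(2S)\le h$. Afterwards $u_{E_j}$ is negative. The next layer receives

$$Se^h\int_0^{\pi/2S}u_0\cos Ss\,ds=e^hu_0,$$

so $I_{E_{j+1}}((j+1)h)=I_{E_j}(jh)$. ∎

### Lower Bounds on Tuning

*Proof of Theorem 2.* (a) We first show that, in both cases, no open population changes sign on an interval of constant gates. Without overlap, an open population obeys $\dot I_i=-I_i+W_{ii}[I_i]^+$, which preserves sign. With non-negative weights, $e^tI_i$ is non-decreasing, and this forces a periodic $I_i$ to be non-negative.

On the $m$th interval of constant gates, of length $t_m$, a periodic solution therefore obeys

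$$\dot{\mathbf I}=(-\mathbf 1+WX_m)\mathbf I+\boldsymbol\beta p_0,$$

where $X_m$ is diagonal with entries 0 or 1. There are only countably many choices of a period $kT_c$ and a pattern $(X_m)$. An uncountable family contains two distinct solutions with the same choice. Their difference solves the homogeneous equation, so

$$\det\Big(q^k\prod_m e^{t_mWX_m}-\mathbf 1\Big)=0,$$

with the product ordered in time. The determinant is real-analytic in the weights and is non-zero at $W=0$. Its zero set has measure zero, as does a countable union of such sets.

(b) Suppose $\boldsymbol\beta=0$ and $W'/\tau'=W/\tau$. If $\mathbf I(t)$ solves (1) for $(W,\tau)$, then $e^{(1/\tau-1/\tau')t}\,\mathbf I(t)$ solves it for $(W',\tau')$. Apply this to each solution that converges to the memory. ∎

### Division and Reflection

Write $w_{ji}=|W_{ji}|$, and define

$$\omega^2=w_{AB}w_{BA},\qquad \kappa=\frac{w_{AV}w_{VD}w_{DN}w_{NA}}{\omega^2},\qquad \rho=\frac{w_{DP}w_{PA}}{w_{DN}w_{NA}} .$$

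We use the variables

$$d=\frac{u_D}{w_{DN}w_{NA}},\quad v=\frac{w_{AV}u_V}{\omega^2},\quad z_i=\frac{w_{AC_i}u_{C_i}}{\omega^2},\quad b=-\frac{u_A}{\omega^2},$$

$$y=\frac{u_B}{w_{BA}},\quad y_N=\frac{u_N}{w_{NA}},\quad y_P=\frac{u_P}{w_{PA}} .$$

The variables $v,z_i,y,y_N,y_P$ will be non-negative. While the reference is off, and with absent populations omitted,

$$\begin{aligned}
\dot d&=\rho\,p_Py_P-p_Ny_N, &\qquad \dot v&=\kappa\,p_D[d]^+,\\
\dot b&=p_By-p_Vv-\textstyle\sum_ip_{C_i}z_i, &\qquad \dot y&=\dot y_N=\dot y_P=\omega^2p_A[-b]^+,
\end{aligned}$$

and $\dot z_i=0$. Except in Appendix 2, we work on the invariant subspace $y=y_N=y_P$, and call $y$ the *level*.

*Division.* Open $N$ and $D$ for a time $h$. Then $d$ falls at the constant rate $y$. If $0<d<hy$ initially, its positive part encloses a triangle of area $d^2/(2y)$, so

$$v\mapsto v+\frac{\kappa d^2}{2y},\qquad d\mapsto d-hy. \tag{2}$$

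*Reflection.* Open $A$, $B$ and some of $V,C_1,C_2$ for a time $h$. Let $z$ be the sum of the corresponding variables among $v,z_1,z_2$, which is constant during the epoch. Put $\delta=z-y$ and $R=h-\pi/\omega$, and suppose that initially

$$\delta>0,\qquad 0\le b\le R\delta. \tag{3}$$

Then $b$ reaches zero at time $b/\delta$. A time $s$ after this, the level is $z-\delta\cos\omega s$ and $b=-(\delta/\omega)\sin\omega s$, until $s=\pi/\omega$. The level then stays at $z+\delta$, while $b$ rises at rate $\delta$. Hence

$$y\mapsto 2z-y,\qquad b\mapsto R\delta-b. \tag{4}$$

*Successive reflections.* Suppose that $R>0$, and that the levels predicted by (4) are non-negative and more than double at each reflection. The corresponding $\delta_j$ are half the increments of the level, so they increase strictly. Condition (3) at one reflection then gives $0\le b_{j+1}\le R\delta_j<R\delta_{j+1}$, and hence (3) holds at all later reflections.

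For a periodic solution, the levels extend backwards in time and decay geometrically. The periodic choice of $b$ is the alternating series $b_j=R(\delta_{j-1}-\delta_{j-2}+\cdots)$, which satisfies (3) strictly. It therefore suffices to check doubling of the levels.

### The Clamp Circuit

*Proof of Theorem 3.* Put

$$\sigma=\rho-1,\qquad g=q^3h^2\kappa\sigma^2,\qquad \gamma=\frac{4g}{(1-q)^2(1-q^2)},\qquad \theta=\sqrt{1-\gamma}.$$

We assume the strict inequalities

$$\omega h>\pi,\qquad g>2q,\qquad \gamma<1-9q^2,\qquad 0<\sigma\Big(1+\frac1g\Big)<\frac1q-1. \tag{5}$$

Let $y_k,v_k$ be the values at time $kT_c$. Let $d_{k+1}$ be the value of $d$ after epoch 2 of that cycle, and set $d_0=y_0=0$. Provided (2) and (4) apply,

$$y_{k+1}=2v_k-y_k,\qquad d_{k+1}=d_k+\sigma h\,(y_k+qy_{k+1}),\qquad v_{k+1}=v_k+\frac{\kappa d_{k+1}^2}{2y_{k+1}} .$$

Eliminating $v$ gives, for $k\ge1$,

$$y_ky_{k+1}=y_{k-1}y_k+\kappa d_k^2. \tag{6}$$

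Define

$$Y_k=q^ky_k,\qquad Z_k=\frac{(1-q)q^kd_k}{2\sigma qh},\qquad M_k=\frac{Y_k+Y_{k+1}}2,\qquad G_k=Y_kY_{k+1}.$$

The recurrences become

$$Z_{k+1}=qZ_k+(1-q)M_k,\qquad G_k=q^2G_{k-1}+(1-q^2)\gamma Z_k^2. \tag{7}$$

By homogeneity we may normalize $Y_1=1$, so that $I_V(kT_c)=x\,(Y_{k+1}+qY_k)$.

In Appendix 1, we show that $Y_{2n}$ and $Y_{2n+1}$ are non-decreasing, and that

$$Y_{k+1}\ge gY_k,\qquad 0<Z_{k+1}\le M_k,\qquad 1\le Y_{2n+1}+qY_{2n}\le\exp\frac{4\gamma}{\theta-3q}. \tag{8}$$

These estimates justify the use of (2) and (4), by induction over the epochs. The levels more than double because $g/q>2$, and (3) holds initially because $b=0$. For division, (5) and (8) give

$$0<q^kd_k\le\frac{\sigma qh}{1-q}\Big(1+\frac1g\Big)Y_k<hY_k\qquad(k\ge1).$$

The two bounded monotone subsequences converge. Hence $M_k$ and $Z_k$ tend to a common limit $M>0$, and $G_k\to\gamma M^2$. The limits of the subsequences are therefore $M(1\pm\theta)$. By (4), $q^kb$ obeys a linear recurrence with multiplier $-q$, so it too converges along even and odd $k$.

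The limit is a solution of period $2T_c$, on which the conditions for (2) and (4) hold strictly. Its positive multiples are also solutions. Appendix 2 shows that they form an attracting arc. Appendix 3 chooses nominal weights for which (5) holds, and the last bound in (8) is at most $1+\varepsilon$, throughout the allowed range. ∎

### The Reciprocal Circuit

*Proof of Theorem 4.* Here $q=e^{-6h}$. Put

$$c_0=\frac{\beta_D}{w_{DN}w_{NA}},\qquad c_i=\frac{w_{AC_i}\beta_{C_i}}{\omega^2}\quad(i=1,2),$$

and divide all currents by $(e^h-1)/(1-q)$. In cycle $k$, the reference then adds $(1-q)q^{-k}c_0$ to $d$ and $(1-q)q^{-k}c_i$ to $z_i$.

Let $y_k,d_k$ be the values at the start of epoch 2. The three reflections act as

$$y_k\;\mapsto\;2z_1-y_k\;\mapsto\;y_k+2z_2\;\mapsto\;2v-y_k .$$

Both $z_1$ and $z_2$ cancel, so (6) holds again. Epochs 2 and 4 together lower $d$ by

$$hy_k+h(2z_1-y_k)=2hz_1,$$

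which does not depend on the stored amplitude. Consequently $q^kz_i$ has the steady value $c_i$, and $q^kd_k$ has the steady value

$$\Delta=c_0-\frac{2qhc_1}{1-q}.$$

With these values, and with $Y_k,G_k$ defined as before, (6) reads

$$G_k-Y_*^2=q^2\,(G_{k-1}-Y_*^2),\qquad Y_*=\Delta\sqrt{\frac{q\kappa}{1-q^2}} . \tag{9}$$

Assume the strict inequalities

$$\omega h>\pi,\qquad \Delta>0,\qquad c_2>2c_1,\qquad Y_*\in J:=\Big(\max\{\Delta/h,\;5qc_2\},\;\tfrac23c_1\Big). \tag{10}$$

If $Y_k,Y_{k+1}\in J$, division applies because $0<\Delta<hY_k$. The successive levels, multiplied by $q^k$, are

$$Y_k,\qquad 2c_1-Y_k,\qquad Y_k+2c_2,\qquad Y_{k+1}/q .$$

They more than double, since $3Y_k<2c_1$, $\;2c_2>4c_1$, and $Y_{k+1}/q>5c_2>4c_2+2Y_k$. Thus reflection applies as well.

The set $J'=\{Y\in J:Y_*^2/Y\in J\}$ is an open interval containing $Y_*$. Each $Y\in J'$ gives a periodic solution in which $Y_k$ alternates between $Y$ and $Y_*^2/Y$. Appendix 2 proves attraction, and Appendix 3 verifies (10) on the stated range of parameters.

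For the last assertion, note that $I_B(kT_c)$ is proportional to $Y_k$, so we may measure amplitudes by $Y_k$. After the reset, $Y_0=Y_*^2/x_0$ and $Y_1=x$, with $x,x_0\in J'$. By (9),

$$G_k=Y_*^2\big(1+q^{2k}(x/x_0-1)\big).$$

All the ratios $Y_{k+1}/Y_{k-1}=G_k/G_{k-1}$ therefore lie on the same side of 1. The odd terms move monotonically from $x$ to a limit $x_\infty$ between $x$ and $xY_*^2/G_1$, and so remain between $x$ and $x_0$. The even terms move monotonically from $Y_*^2/x_0$ to $Y_*^2/x_\infty$. All terms stay in $J$, which justifies the recurrence. Finally, $x/x_\infty$ lies between 1 and $G_1/Y_*^2$, which is the stated bound. ∎

## References

Can, T. and Krishnamurthy, K. (2021). Emergence of robust memory manifolds. arXiv:2109.03879.

Champion, K. P., Gozel, O., Lankow, B. S., Ermentrout, G. B., and Goldman, M. S. (2023). An oscillatory mechanism for multi-level storage in short-term memory. *Commun. Biol.*, 6:829.

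Glasoe, G. N. and Lebacqz, J. V., editors (1948). *Pulse Generators*. McGraw-Hill.

Koulakov, A. A., Raghavachari, S., Kepecs, A., and Lisman, J. E. (2002). Model for a robust neural integrator. *Nat. Neurosci.*, 5:775.

Levitt, M. H. (1986). Composite pulses. *Prog. Nucl. Magn. Reson. Spectrosc.*, 18:61.

Li, P. W., Chin, M. J., Gray, P. R., and Castello, R. (1984). A ratio-independent algorithmic analog-to-digital conversion technique. *IEEE J. Solid-State Circuits*, 19:828.

Lim, S. and Goldman, M. S. (2013). Balanced cortical microcircuitry for maintaining information in working memory. *Nat. Neurosci.*, 16:1306.

McClain, K., Rawat, S., Morrell, M., Martiniani, S., Heeger, D. J., and Morone, F. (2026). A minimal mechanism to generate long timescales without fine tuning. arXiv:2608.21586.

Neyshabur, B., Salakhutdinov, R., and Srebro, N. (2015). Path-SGD: Path-normalized optimization in deep neural networks. *NeurIPS*.

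Park, I. M., Ságodi, Á., and Sokół, P. (2023). Persistent learning signals and working memory without continuous attractors. arXiv:2308.12585.

Romo, R., Brody, C. D., Hernández, A., and Lemus, L. (1999). Neuronal correlates of parametric working memory in the prefrontal cortex. *Nature*, 399:470.

Ságodi, Á., Martín-Sánchez, G., Sokół, P., and Park, I. M. (2024). Back to the continuous attractor. *NeurIPS*. arXiv:2408.00109.

Seung, H. S. (1996). How the brain keeps the eyes still. *Proc. Natl. Acad. Sci. USA*, 93:13339.

Sornborger, A. T., Wang, Z., and Tao, L. (2015). A mechanism for graded, dynamically routable current propagation in pulse-gated synfire chains and implications for information coding. *J. Comput. Neurosci.*, 39:181.

Wang, Z., Sornborger, A. T., and Tao, L. (2016). Graded, dynamically routable information processing with synfire-gated synfire chains. *PLoS Comput. Biol.*, 12:e1004979. arXiv:1510.07592.

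Xiao, Z., Zhang, J., Sornborger, A. T., and Tao, L. (2017). Cusps enable line attractors for neural computation. *Phys. Rev. E*, 96:052308. arXiv:1702.06513.

## Appendices

### Appendix 1: Estimates for the Clamp Recurrence

Consider (7) with $Y_0=Z_0=0$ and $Y_1=1$. Then $Z_1=(1-q)/2$ and $Y_2=G_1=g$, and all later terms are positive. From (5), $q<g/2\le\gamma/8<1/8$. In particular,

$$\log(\gamma/g)<2,\qquad 1+\log\frac{2}{1-q}<2 .$$

*Monotonicity.* Suppose $Z_k\ge Z_{k-1}$ and $G_k\ge G_{k-1}$, as is true for $k=1$. Then $Y_{k+1}\ge Y_{k-1}$, so $M_k\ge M_{k-1}$. By (7), $Z_{k+1}\ge Z_k$, and then $G_{k+1}\ge G_k$. Thus $Z_k$, $G_k$, $M_k$, $Y_{2n}$ and $Y_{2n+1}$ are all non-decreasing. Substituting back into (7), for $k\ge1$,

$$(1-q)M_{k-1}\le Z_k\le M_{k-1},\qquad 4gM_{k-1}^2\le G_k\le\gamma M_{k-1}^2 .$$

Since $2M_{k-1}\ge Y_k$, the first two estimates in (8) follow.

*The even terms are the smaller ones.* If $Y_{2j-2}<Y_{2j-1}$, as is true for $j=1$, then $G_{2j-1}\le\gamma M_{2j-2}^2<Y_{2j-1}^2$. Hence $Y_{2j}<Y_{2j-1}\le Y_{2j+1}$, and the induction continues. The smaller of two numbers with mean $M$ and product at most $\gamma M^2$ is at most $(1-\theta)M$. Therefore

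$$Y_{2j}\le(1-\theta)M_{2j-1}. \tag{11}$$

*The upper bound.* Fix $n\ge1$ and put $X=\log Y_{2n+1}$. Then $M_k\le e^X$ for $k\le2n$. Define

$$\alpha_k=\log\frac{M_k}{Z_{k+1}}\quad(k\ge0),\qquad \nu_k=\log\frac{\gamma Z_k^2}{G_k}\quad(k\ge1).$$

By (7) and monotonicity,

$$0\le\alpha_k\le\frac{q}{1-q}\Big(1-\frac{Z_k}{Z_{k+1}}\Big),\qquad 0\le\nu_k\le\frac{q^2}{1-q^2}\Big(1-\frac{G_{k-1}}{G_k}\Big).$$

The first bracket in each sequence equals 1. For the others we use $1-r\le-\log r$ and telescope, with $Z_{2n-1}\le e^X$ and $G_{2n-1}\le\gamma e^{2X}$. This gives

$$2\sum_{k=0}^{2n-2}\alpha_k+\sum_{k=1}^{2n-1}\nu_k\le\Big(\frac{2q}{1-q}+\frac{2q^2}{1-q^2}\Big)(X+2)\le3q(X+2).$$

Since $G_k=\gamma M_{k-1}^2e^{-2\alpha_{k-1}-\nu_k}$, we obtain

$$X=\sum_{j=1}^n\log\frac{G_{2j}}{G_{2j-1}}\le2\sum_{j=1}^n\log\frac{M_{2j-1}}{M_{2j-2}}+3q(X+2).$$

The term $j=1$ in the last sum is $\log(1+g)\le g$. For $j\ge2$, (11) gives

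$$\log\frac{M_{2j-1}}{M_{2j-2}}=\int_{Y_{2j-2}}^{Y_{2j}}\frac{s}{Y_{2j-1}+s}\,\frac{ds}{s}\le\frac{1-\theta}{2}\log\frac{Y_{2j}}{Y_{2j-2}} .$$

These logarithms sum to $\log(Y_{2n}/g)$. This is at most $X+2$, by (11) and $1-\theta\le\gamma$. Hence $X\le2g+(1-\theta+3q)(X+2)$, that is,

$$(\theta-3q)X\le2g+2(1-\theta)+6q\le\tfrac{13}{4}\gamma .$$

By (5), $0<\theta-3q<1$. Finally, $\log(Y_{2n+1}+qY_{2n})\le X+q\le X+\gamma/8$. This proves the last estimate in (8).

### Appendix 2: Stability

Along both arcs, the conditions for (2) and (4) hold strictly. Near them, the return map of the physical currents over two cycles is therefore smooth, and each arc consists of fixed points.

It suffices to show that all eigenvalues other than the eigenvalue 1 along the arc lie inside the unit circle. Indeed, take local coordinates $(s,\mathbf n)$ in which the arc is $\mathbf n=0$. In a suitable norm, $\mathbf n$ then contracts by a fixed factor at each return, while $s$ changes by $O(|\mathbf n|)$. Both converge exponentially.

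The differences $y_N-y$ and $y_P-y$ are conserved in the leak-free frame, so each contributes a multiplier $q$ per cycle. The variable $b$ does not enter the other updates and contributes $-q$. The Jacobian is block triangular with respect to these variables.

*Reciprocal circuit.* The variables $z_1,z_2,d$ evolve independently of the stored amplitude, each with multiplier $q$. By (9), $G_k$ has multiplier $q^2$. The remaining direction is along the arc.

*Clamp circuit.* The remaining block is the map $(Y_{k-1},Y_k,Z_k)\mapsto(Y_k,Y_{k+1},Z_{k+1})$. At $Z_k=1$, $Y_k=1\pm\theta$, its Jacobian is

$$F_k=\begin{pmatrix}0&1&0\\ q^2&-s_k&t_k\\ \lambda q^2&\lambda(1-s_k)&q+\lambda t_k\end{pmatrix},$$

where $\lambda=(1-q)/2$, $\;s_k=(1-q^2)Y_{k+1}/Y_k$ and $t_k=2(1-q^2)Y_{k+1}$. Its determinant is $-q^3$. With $\chi=(1-q)(1-q^2)$,

$$\operatorname{tr}F_{k+1}F_k=1+q^4+2\chi q^2+(q+\chi)^2-\chi^2\theta^2=2+q^6-\chi^2\theta^2 .$$

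One eigenvalue of $F_{k+1}F_k$ is 1. The other two are therefore the roots of

$$\Lambda^2-(1+q^6-\chi^2\theta^2)\Lambda+q^6=0 .$$

Since $0<\chi^2\theta^2<1$, both lie inside the unit circle.

### Appendix 3: Network Parameters

*Theorem 3.* Here $q=e^{-6}\varepsilon\Gamma^{-28}$ and $h>1$. Choose nominal weights with

$$\omega=4\Gamma,\qquad \rho=2\Gamma^4,\qquad q^3h^2\kappa\rho^2=\varepsilon\Gamma^{-10}/30 .$$

This can be done by setting $w_{AB}$, $w_{DP}$ and $w_{VD}$ in turn. The monomial $\kappa\rho^2$ has absolute exponents summing to 10. Throughout the allowed range,

$$\omega\ge4,\qquad 2\le\rho\le2\Gamma^8,\qquad \frac\rho2\le\sigma<\rho,\qquad \frac{\varepsilon\Gamma^{-20}}{120}\le g\le\frac{\varepsilon}{30}.$$

It follows that $g>2q$, that $\gamma<0.135\,\varepsilon$, and that $\sigma(1+1/g)<242\,\Gamma^{28}/\varepsilon<1/q-1$. Thus (5) holds. Also $\theta-3q>0.92$, so

$$\frac{4\gamma}{\theta-3q}<0.6\,\varepsilon<\log(1+\varepsilon).$$

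*Theorem 4.* Take the nominal values

$$w_{AB}=w_{BA}=\Gamma,\qquad w_{AC_2}=3\Gamma^4,\qquad w_{VD}=e^{14h_0},\qquad \beta_D=e^{-5h_0},$$

with all other magnitudes equal to 1. Throughout the allowed range, $\omega\ge1$ and $c_2\ge3c_1$.

Write $\asymp$ for equality up to a fixed power of $2\Gamma$. Then $c_1\asymp c_2\asymp1$, $\;c_0\asymp e^{-5h_0}$ and $\kappa\asymp e^{14h_0}$. Let $h_0$ be a sufficiently large constant multiple of $1+\log\Gamma$, and let $h_0\le h\le2h_0$. Since $qh\le h_0e^{-6h_0}$, we have $c_0/2\le\Delta\le c_0$. Hence

$$\frac{c_1}{Y_*}\asymp e^{3h-2h_0},\qquad \frac{Y_*}{\Delta}\asymp e^{7h_0-3h},\qquad \frac{Y_*}{qc_2}\asymp e^{2h_0+3h}.$$

Each exponent is at least $h_0$, so (10) holds.

*A gamma-band example.* In the reciprocal circuit, take $T=5$ ms, so that the cycle repeats at 33 Hz. Take the nominal values $\tau=5$ ms and

$$w_{AB}=w_{BA}=4,\qquad w_{VD}=w_{AV}=w_{NA}=w_{DN}=16,$$

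$$w_{AC_1}=1,\qquad w_{AC_2}=3,\qquad \beta_D=\beta_{C_1}=\beta_{C_2}=1 .$$

Let each of these twelve quantities vary independently by a factor of at most 1.1. Then

$$\omega h>3.3,\qquad c_2/c_1>2.04,\qquad \sqrt q<0.0655,\qquad h\sqrt q>0.0405,\qquad \frac{2qh}{1-q}<0.0079,$$

$$\sqrt\kappa>48,\qquad c_0/c_1>0.032,\qquad c_0\sqrt\kappa/c_1<7.09,\qquad c_0\sqrt\kappa/c_2>0.752 .$$

These bounds give $\Delta>0.75\,c_0$, and

$$\frac{hY_*}{\Delta}>1.9,\qquad \frac{Y_*}{5qc_2}>1.7,\qquad \frac{2c_1}{3Y_*}>1.42 .$$

Condition (10) therefore holds throughout. In every case, the stored amplitude can range over at least a factor of two.
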